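# Take the Cheap Seats: On a Simpler Proof that Dealing Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel reranker divides its candidates into groups and keeps a quota from each, so a crowded group loses good passages. Clavié et al. recently compared three ways of forming the groups under a simple retriever model. They showed that round-robin dealing is optimal, that random groups lie between dealing and contiguous chunks, and that a better retriever helps dealing and hurts chunks. Their argument combines the convexity of a hypergeometric expectation with a coupling of consecutive retriever depths, analyzed once for dealing and once for chunks. We read the whole result off one two-sided inequality, whose proof only numbers the seats in each group. Later seats cost at least as much as earlier ones, dealing takes the cheapest seats, and chunks cost at least as much as any other split that fits the window. The proof is self-contained, has no case analysis or induction, and never evaluates a probability.

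## 1 Introduction

A listwise reranker can order only a limited number of passages per call. Schedules such as TourRank [2] and BlitzRank [1] therefore rank a retriever's candidates in groups and pass on a fixed *quota* from each. Any top passages that a group holds beyond its quota are *cut*, which raises the question of how the groups should be formed.

Clavié, Shandilya, Lichtenberg, Shakir and Kato [3, Proposition 1] answer this when the true top $k$ is a uniformly random subset of the retriever's top $R$. Their result compares different splits at one depth $R$, and it also follows two of these splits as $R$ changes.

Their proof, given as a sketch, is the only one we know of, and it treats the two comparisons by different means. At a fixed depth, it writes the loss as a sum of hypergeometric expectations and uses their convexity. These expectations change with the depth, so it then couples depths $R$ and $R+1$ and determines the sign of the change for an evenly split prefix and for a chunked one. Random groups are placed between the two by following both losses to the full depth, where they meet. We show that neither of the two sign analyses is needed.

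Dealing predates that analysis, in tournament seeding [5], in approximate top-$k$ selection [7] and in TourRank [2], and the loss of random groups is known from approximate top-$k$ selection [9]. Our tools are also classical. Buying the cheapest increments first is marginal allocation [4]. Numbering a line cyclically, so that no short stretch repeats a number, is McNaughton's wrap-around rule [8]. Comparing two sizes of an extremal problem through a random subset is the averaging argument of Katona, Nemetz and Simonovits [6]. We borrow these ideas, but the proofs below rely on no outside result.

### 1.1 Contribution

First, we prove one inequality (Proposition 1) that bounds the loss of an arbitrary split by the losses of dealing and of chunks at any equal or shallower depth. Every comparison in the result of [3] is obtained by substituting a split into it (Corollary 2).

Second, the inequality shows that chunks are the *worst* split that fits the window, whereas [3] shows that they are no better than random groups. This is what shortens the argument. Once dealing is a minimum and chunks are a maximum, both depend monotonically on the depth for the same reason: an average lies between its extremes.

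Finally, the same proof gives the extensions stated in [3], to more general retrievers and to noisy rankers (§2.1).

## 2 Seats and Splits

**Setting.** We use the model of [3] and write $[n]=\{1,\dots,n\}$. There are $N=Hw$ candidates, identified with their retriever ranks in $[N]$, where $H$ is the number of groups and $w$ is the window size. The ranker orders every group by one fixed ranking, and $T\subseteq[N]$ is the set of the $k$ best candidates in that ranking.

**Groups and quotas.** A *split* $P$ is a partition of $[N]$ into groups $P_1,\dots,P_H$ of any sizes, some possibly empty. Each group advances its best $q$, where $q<k\le w$. A group that holds $x$ members of $T$ thus cuts $(x-q)_+=\max(x-q,0)$ of them.

**Splits.** *Dealing* sends ranks $1,2,3,\dots$ to groups $1,\dots,H,1,\dots,H,\dots$ in turn. *Chunks* send the first $w$ ranks to the first group, the next $w$ to the second, and so on.

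**Expected cuts.** For a depth $R$ with $k\le R\le N$, let

$$
\ell_P(R)=\mathbb E\sum_{h=1}^H\bigl(|T\cap P_h|-q\bigr)_+ ,
$$

where $T$ is uniform over the $k$-subsets of $[R]$. A better retriever corresponds to a smaller $R$.

**Proposition 1.** *Let $k\le R\le D\le N$. Then*

$$
\ell_{\rm deal}(R)\;\le\;\ell_P(D)\;\le\;\ell_{\rm chunk}(R),
$$

*where the left inequality holds for every split $P$, and the right one for every split whose groups have at most $w$ members.*

*Proof.* A uniform $k$-subset $T$ of $[D]$ can be drawn by taking a uniform $R$-subset $S$ of $[D]$ and then a uniform $k$-subset of $S$. It therefore suffices to prove both bounds for the expected cuts given $S$. Fix $S$ and discard all other ranks.

*Prices.* In each group, put the members in seats $1,2,3,\dots$ in retriever order. *Charge* a member if it is in $T$ and at least $q$ earlier members of its group are in $T$. A group with $x$ members of $T$ is charged $(x-q)_+$ times, so there are as many charges as cuts. For a member in seat $j$, relabel $S$ as $[R]$ so that this member becomes $R$ and its predecessors become $1,\dots,j-1$. This shows that it is charged with probability

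$$
p_j=\Pr\bigl(R\in U\ \text{ and }\ |U\cap[j-1]|\ge q\bigr),\qquad 1\le j\le R,
$$

where $U$ is a uniform $k$-subset of $[R]$. Call $p_j$ the *price* of seat $j$. It depends on neither $S$ nor $P$, and the expected number of cuts is the total price of the occupied seats. The event above grows with $j$, so $p_1\le p_2\le\dots\le p_R$.

*Left inequality.* There are $H$ seats of each number, and $P$ occupies $R$ seats in all. Dealing $[R]$ fills all the seats numbered 1, then all those numbered 2, and so on. It therefore occupies the $R$ cheapest.

*Right inequality.* Line up $S$ one group after another, and hand out tickets numbered $1,\dots,w,1,\dots,w,\dots$ along the line, pricing ticket $j$ at $p_j$. These numbers are the seats of ranks $1,\dots,R$ under chunks, so the tickets cost $\ell_{\rm chunk}(R)$ in total. A group of $c\le w$ members receives $c$ different numbers. Its tickets thus cost at least $p_1+\dots+p_c$, which is the price of its own seats. Summing over the groups finishes the proof. ∎

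As an illustration, take $H=3$, $w=4$, $R=D=7$, and a split $P$ whose groups hold three, three and one of the top seven ranks. For $k=2$ and $q=1$, the prices are $p_j=(j-1)/21$.

| | Numbers | Total price |
|---|---|---|
| Seats under dealing | 1 1 1 2 2 2 3 | 5/21 |
| Seats under $P$, by group | (1 2 3) (1 2 3) (1) | 6/21 |
| Tickets, which are the seats under chunks | (1 2 3) (4 1 2) (3) | 9/21 |

The full result of Clavié et al. now follows by choosing $P$ and $D$.

**Corollary 2** (Proposition 1 of [3]). *For $k\le R\le N$, the following hold.*

*(a) Dealing minimizes $\ell_P(R)$ among all splits into at most $H$ groups of any sizes.*

*(b) Whatever the law of $T$, an independent, uniformly random partition into $H$ groups of $w$ has expected cuts $\ell_{\rm rand}=H\,\mathbb E(X-q)_+$, where $X\sim\mathrm{Hyp}(Hw,k,w)$. Moreover,*

$$
\ell_{\rm deal}(R)\le\ell_{\rm rand}\le\ell_{\rm chunk}(R).
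$$

*(c) The loss $\ell_{\rm deal}(R)$ is nondecreasing in $R$ and equals $0$ for $R\le Hq$. The loss $\ell_{\rm chunk}(R)$ is nonincreasing in $R$ and equals $k-q$ for $R\le w$.*

*Proof.* (a) Take $D=R$.

(b) Each random group is a uniform $w$-subset of $[N]$. For every fixed $T$, the number of members of $T$ in that group is therefore $\mathrm{Hyp}(Hw,k,w)$ by definition, which gives the formula. For the inequalities, take $D=R$ and average over the random $P$.

(c) Take $P$ to be dealing in the left inequality and chunks in the right one. This gives both monotonicity claims. If $R\le Hq$, no dealt group holds more than $q$ ranks of $[R]$, so nothing is cut. If $R\le w$, the first chunk holds all of $T$, so $k-q$ are cut. ∎

**Comparison with the original proof.** In [3], the loss is written as $\sum_h g(c_h)$, where $c_h=|P_h\cap[R]|$ and $g(c)=\mathbb E(Y-q)_+$ for $Y\sim\mathrm{Hyp}(R,k,c)$. Our prices are the increments $p_j=g(j)-g(j-1)$. Part (a) thus rests on the same fact as it does there, the convexity of $g$. The sketch asserts this convexity and that it makes balanced counts optimal. Here the former is an inclusion of events, and the latter is the choice of the cheapest seats.

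The routes differ for (b) and (c). We never ask which group receives rank $R+1$ or how its arrival changes the loss. The two sign analyses and the passage through $R=N$ are replaced by the tickets and by the two-step draw of $T$, which is the same for every split.

### 2.1 Extensions

Clavié et al. accompany their proposition with three further mathematical claims, which we prove for completeness.

**Other retrievers.** Suppose each $k$-set $t$ has probability $f(\max t)$, where $f$ is nonincreasing on $\{k,\dots,N\}$, and set $f(N+1)=0$. Then

$$
f(\max t)=\sum_{R=k}^N\bigl(f(R)-f(R+1)\bigr)\,\mathbf 1\{t\subseteq[R]\}.
$$

The law of $T$ is therefore a mixture of the uniform laws at depths $R$, with nonnegative weights $\binom Rk\bigl(f(R)-f(R+1)\bigr)$. Averaging Proposition 1 with $D=R$ shows that dealing is still the best split, and that chunks are still the worst with groups of at most $w$. Random groups again lie between them.

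**Noisy rankers.** Suppose a group with $x$ members of $T$ advances $a(x)$ of them on average, where $a$ is concave and $a(0)=0$. Charge a member of $T$ the amount $d(i)=1-a(i+1)+a(i)$, where $i$ counts the earlier members of its group that are in $T$. The charges of a group telescope to its expected cuts, $x-a(x)$, and the price of seat $j$ becomes

$$
p_j=\Pr(R\in U)\;\mathbb E\bigl[\,d(|U\cap[j-1]|)\bigm|R\in U\,\bigr].
$$

Concavity of $a$ means that $d$ is nondecreasing, so $p_j$ is nondecreasing as well. The rest of the proof of Proposition 1 is unchanged. All comparisons in Corollary 2 follow as before, now with $\ell_{\rm rand}=H\,\mathbb E[X-a(X)]$. Only the endpoint values $0$ and $k-q$ are specific to a noiseless ranker.

**Balanced splits.** Call $P$ *balanced* at depth $R$ if the counts $|P_h\cap[R]|$ differ by at most one. A split is balanced at every depth $1,\dots,N$ exactly when each run of ranks $(m-1)H+1,\dots,mH$ gives one rank to each group. Indeed, balance at depths $(m-1)H$ and $mH$ forces every count to go from $m-1$ to $m$. Conversely, if each run gives one rank to each group, then all counts are $m-1$ or $m$ throughout the $m$-th run.

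## 3 Conclusion

The expected cuts of a split are the total price of its seats, and prices never decrease along a group. This makes dealing the cheapest split, and chunks the most expensive one that fits the window. The position of random groups and the opposite effects of a better retriever on the two splits then follow by averaging, over the partition in one case and over a subset of the ranks in the other.
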